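# Weak Regularization and the Auxiliary Problem Principle for Coulomb Friction in Plane Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The static Signorini problem with Coulomb friction is commonly solved by freezing the contact pressure and solving a sequence of convex problems with given friction. We study this iteration for the undiscretized plane problem, with boundary and elastic moduli smooth near the contact arc. If the friction coefficient is below a bound depending only on the body, a proximal version converges in $H^1$ at an algebraic rate. After a scaling of the data, this holds for every starting point and every load whose contact-free displacement is in $W^{1,3/2}$ on the arc. The method smooths the contact laws and adds a proximal term in the $L^2$-norm of the arc, with explicit growing weights. If the material is isotropic at an interior point of the arc, the classical unsmoothed iteration fails for every sufficiently small positive friction coefficient, for suitable loads of the same class and suitable starting points. The convergence proof rests on a holomorphic multiplier that makes the linearized Coulomb operator strongly monotone.

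**Key words:** Auxiliary problem principle; Coulomb friction; Proximal point methods; Successive approximations; Weak regularization

**AMS subject classification:** 49J40, 65K15, 74M10, 74M15.

## 1. Introduction

The *auxiliary problem principle* of Cohen [5] replaces a variational problem by a sequence of simpler ones, in which an inconvenient part of the operator is evaluated at the last iterate. Kaplan and Tichatschke [12] combined it with proximal regularization and with a successive approximation of the monotone part. In their *proximal auxiliary problem method* (PAP-method), the frozen part need not be monotone, and the proximal term may be taken in a norm weaker than that of the space. Their example of such a *weak regularization* is plane elasticity with given friction.

Given friction serves mainly as an auxiliary problem for Coulomb friction, so we ask whether this approach reaches the Coulomb problem itself. Let $\mathcal A:V\to V'$ be the elasticity operator, $l$ the load, $\Gamma$ the contact arc and $\mu$ the friction coefficient. Write $u_t$ and $u_n$ for the tangential and the inward normal displacement. The problem, which goes back to Duvaut and Lions [6], reads

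$$
\begin{aligned}
(P)\quad&\text{find }u\in V,\ p,q\in L^{3/2}(\Gamma):\quad \langle \mathcal Au-l,w\rangle=\int_\Gamma (qw_t+pw_n)\quad\forall w\in V,\\
&u_n\ge0,\quad p\ge0,\quad pu_n=0,\qquad |q|\le\mu p,\quad qu_t=-\mu p|u_t|\quad\text{on }\Gamma .
\end{aligned}
$$

If $\mu p$ is replaced by a given function $g$, the problem becomes convex. Updating $g$ from the computed pressure gives the *method of successive approximations*, which originates with Panagiotopoulos [15].

Nečas, Jarušek and Haslinger [14] proved existence for small $\mu$ by applying a topological fixed point theorem to this update. Eck and Jarušek [7] used penalization and smoothing. Ballard and Iurlano [3] obtained existence for every $\mu$ in plane isotropic elasticity. These arguments do not show that an iteration converges.

After discretization, the update is a contraction if $\mu$ is below a bound that tends to zero with the mesh size (Haslinger [10]; see also Laborde and Renard [13]). We know of no published convergence theorem for an iteration of given-friction problems for $(P)$ itself. The theory in [12] does not apply, since it requires a compact or monotone frozen operator and a condition of Dunn type.

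The auxiliary problems considered here are

$$
\begin{aligned}
(P^k)\quad u^{k+1}=\operatorname*{argmin}_{u\in V}\Big\{&\tfrac12\langle\mathcal Au,u\rangle-\langle l,u\rangle+\int_\Gamma\Big(\Pi_{r_k}(u_n)+g^k\sqrt{u_t^2+r_k^{1/2}}\Big)\\
&+\tfrac12\int_\Gamma\big(\chi_k(u_t-u_t^k)^2+\chi_k'(u_n-u_n^k)^2\big)\Big\},
\end{aligned}
$$

where $\Pi_r$ is a penalty function and $g^k=-\mu\Pi_{r_k}'(u^k_n)$. Under the regularity assumptions of Section 2, and for $\mu$ below a bound depending only on the body, we prove the following.

- With explicit sequences $r_k\to0$ and $\chi_k,\chi'_k\to\infty$, and with normalized data, the iterates converge in $H^1(\Omega)$ to a solution of $(P)$ (Theorem 1). The material may be anisotropic and inhomogeneous.
- If the material is isotropic at an interior point of $\Gamma$, the unsmoothed method of successive approximations diverges for suitable loads and starting points, however small $\mu>0$ is. A fixed under-relaxation or a fixed proximal term in $L^2(\Gamma)$ does not prevent this. With a proximal term in the energy norm, the pressures can diverge for every sequence of weights (Theorem 2).

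The main tool, Lemma 3, replaces the Dunn condition. Each linearization of the smoothed Coulomb operator becomes strongly monotone after the test function is multiplied by a triangular matrix function. A proximal term in $L^2(\Gamma)$ is compatible with such a pointwise multiplication, which is why a weak norm is used.

The matrix is built from a holomorphic function with values in a narrow sector. Related functions describe the stationary density of obliquely reflected Brownian motion (Burdzy et al. [4]) and steady sliding on a half-plane (Ballard and Iurlano [2]). Here the argument of the function is not prescribed, but solves a nonlinear boundary value problem.

Section 2 states the assumptions and the method, and Section 3 proves convergence. Section 4 treats the classical iteration. Lemma 3 is proved in the Appendix.

## 2. Proximal auxiliary problem method for Coulomb friction

Let $V=\{u\in H^1(\Omega)^2: u=0\text{ on }\Gamma_D\}$ and $\langle\mathcal Au,w\rangle=\int_\Omega a_{ijpm}\epsilon_{ij}(u)\epsilon_{pm}(w)$, where $\epsilon(u)$ is the strain tensor.

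**Assumption 1**

(i) *$\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain, and $\Gamma_D\subset\partial\Omega$ is closed and has positive length;*

(ii) *the moduli $a_{ijpm}$ are bounded, have the usual symmetries, and are uniformly positive definite on symmetric matrices;*

(iii) *$\Gamma\subset\partial\Omega\setminus\Gamma_D$ is a closed arc with two distinct endpoints, and near $\Gamma$ the boundary and the moduli are $C^\infty$;*

(iv) *$l\in V'$, and the trace of $u^\circ=\mathcal A^{-1}l$ belongs to $W^{1,3/2}(\Gamma)^2$.*

We call the data in (i)–(iii) *the body*. Some comments follow.

- Condition (iv) holds if, near $\Gamma$, the load consists of body forces in $L^2$ and surface forces in $L^{3/2}$. Every element of $W^{1,3/2}(\Gamma)^2$ is the trace of $\mathcal A^{-1}l$ for some $l\in V'$.
- An initial gap, or the slip of a previous time step, can be absorbed into $l$ by a translation of $u$, provided that it belongs to $W^{1,3/2}(\Gamma)$.
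- Problem $(P)$ is positively homogeneous in $(l,u,p,q)$.

For $0<r\le1$ put $y_-=\max\{-y,0\}$ and

$$
P_r(y)=\sqrt{1+(y_-/r)^2}-1,\qquad \Pi_r(y)=\int_y^\infty P_r,\qquad \psi_r(x)=\frac{x}{\sqrt{x^2+r^{1/2}}}.
$$

Then

$$
\begin{gathered}
0\le P_r(y)\le |y|/r,\qquad y_-\le r(1+P_r(y)),\qquad -r^{-1}\le P_r'\le0,\qquad |P_r''|\le r^{-2},\\
|\psi_r|\le1,\qquad 0\le\psi_r'\le r^{-1/4},\qquad |\psi_r''|\le r^{-1/2},\qquad x^2\psi_r'(x)\le r^{1/4}.
\end{gathered}\tag{2.1}
$$

**PAP-method.** *Given $u^1\in V$, for $k=1,2,\dots$ set $g^k=\mu P_{r_k}(u_n^k)$ and solve $(P^k)$.*

Each $(P^k)$ is strongly convex by Korn's inequality, and hence uniquely solvable.

## 3. Convergence analysis

The data and the parameters are chosen as follows.

**Assumption 2**

(i) *$\|u^\circ\|_{W^{1,3/2}(\Gamma)}\le1$ and $\|u^1\|_{L^2(\Gamma)}\le1$;*

(ii) *$r_k=k^{-1/18}$, $\chi_k=r_k^{-7}$ and $\chi_k'=r_k^{-3}$.*

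By homogeneity, (i) can always be achieved by scaling. Throughout, $0\le\mu\le1$, and $C$ denotes positive constants depending only on the body.

We identify a neighbourhood of $\Gamma$ in $\partial\Omega$, by arc length $s$, with an arc of a circle $\mathbb T$. The circle bounds a disc $D$ centred at $0$. Put $I=\mathbb T\setminus\Gamma$ and $X=H^{1/2}(\mathbb T)^2$. Elements $v=(x,y)$ of $X$ are written in tangential and normal components. The space $X$ is compactly embedded in $L^\kappa(\mathbb T)^2$ for every $\kappa<\infty$, and $\|\cdot\|_\kappa$ is the norm of $L^\kappa$. Finally, $\Lambda$ is the Dirichlet-to-Neumann map of the Laplacian in $D$.

LEMMA 1. *There is a real, symmetric, classical pseudodifferential operator $N$ of order one on $\mathbb T$, coercive on $X$, with the following properties.*

(i) *If $T\in X'$ is supported in $\Gamma$, then $N^{-1}T=\mathcal A^{-1}T$ on $\Gamma$.*

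(ii) *With an operator $R$ of order zero,*

$$
Nv=\big(a\Lambda x+b\Lambda y+\beta y',\ \ b\Lambda x+c\Lambda y-\beta x'\big)+Rv,\tag{3.1}
$$

*where $a,b,c,\beta$ are smooth, $a>0$, $d:=ac-b^2-\beta^2>0$ and $\beta<0$. At points of $\Gamma$ where the material is isotropic, $b=0$.*

*Proof.* We use a standard fact on elliptic boundary problems [11, Sect. 20.1]. Near $\Gamma$, the map $G_\Omega$ from tractions to boundary displacements is a classical pseudodifferential operator of order $-1$. Its principal symbol is that of the half-plane problem with frozen moduli.

To describe this symbol, let $u=e^{i\eta_1}U(\eta_2)$ be a decaying solution in $\eta_2>0$, with stress $\Sigma$ and energy density $w=\Sigma:\overline{\nabla u}$. Let $Z$ be the matrix that maps $U(0)$ to the traction $-\Sigma e_2$ at the origin. It is Hermitian and positive definite, because its quadratic form is $\int_0^\infty w\,d\eta_2$. The symbol of $G_\Omega$ is $Z^{-1}$ at frequency $1$, and its complex conjugate at frequency $-1$.

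The equation for $U$ is autonomous, so $w-2\operatorname{Re}(\Sigma_{i2}\overline{\partial_2u_i})$ is constant and therefore zero. Equivalently, $w=2\operatorname{Re}(\Sigma_{i1}\overline{\partial_1u_i})$. For $U(0)=e_2$ this gives $w(0)=-2\operatorname{Im}Z_{12}$. The traction is not zero, so $w(0)>0$ and $\operatorname{Im}Z_{12}<0$. For isotropic moduli, the reflection $\eta_1\to-\eta_1$ gives $\operatorname{Re}Z_{12}=0$.

Let $G_0$ be the Fourier multiplier on $\mathbb T$ obtained by freezing the principal symbol of $G_\Omega$ at one point, with the identity at frequency zero. Take smooth $\phi_1,\phi_2$ with $\phi_1^2+\phi_2^2=1$, where $\phi_1=1$ near $\Gamma$ and $\phi_1$ is supported in a small neighbourhood of $\Gamma$. Then

$$
G=\phi_1G_\Omega\phi_1+\phi_2G_0\phi_2
$$

is symmetric, elliptic and coercive on $X'$. At frequency $1$, the $(1,2)$ entry of its principal symbol has positive imaginary part. Hence $N=G^{-1}$ has the stated properties. □

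Extend $u^\circ|_\Gamma$ boundedly to $W^{1,3/2}(\mathbb T)^2$ and put $f=Nu^\circ$. For $T$ supported in $\Gamma$, we identify the field $u^\circ+\mathcal A^{-1}T\in V$ with $u^\circ+N^{-1}T\in X$. The two agree on $\Gamma$. For the difference $v$ of two such fields we have $\langle\mathcal Av,v\rangle=\langle Nv,v\rangle$, so estimates in $X$ are estimates in $H^1(\Omega)$.

With $M_k=1_\Gamma\operatorname{diag}(\chi_k,\chi_k')$, Problem $(P^k)$ becomes

$$
Nu^{k+1}+M_k(u^{k+1}-u^k)=f+1_\Gamma\big(-\mu P_{r_k}(u^k_n)\psi_{r_k}(u_t^{k+1}),\ P_{r_k}(u_n^{k+1})\big).\tag{3.2}
$$

We need two classical facts on the finite Hilbert transform $H\varphi(s)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\varphi(s')}{s-s'}ds'$ in $L^{3/2}(s_1,s_2)$; see [8, 16]. Put $\mathcal D=\{\tan\pi\gamma:|\operatorname{Re}\gamma|<1/6\}$. This open lens contains the segment $(-i,i)$ and the disc $|t|\le1/2$.

- **(H1)** If $t=-\tan\pi\gamma$ with $|\operatorname{Re}\gamma|<1/6$, then $H-t$ is onto, and its kernel is spanned by $(s-s_1)^{-1/2+\gamma}(s_2-s)^{-1/2-\gamma}$.
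- **(H2)** Let $A_0,B_0$ be continuous matrix functions with $\det(tA_0(s)+B_0(s))\ne0$ for all $s\in[s_1,s_2]$ and $t\in\partial\mathcal D$. Then $A_0H+B_0$ is a Fredholm operator.

Functions in spaces $W_0^{1,3/2}$ are always extended by zero.

LEMMA 2. *The maps $y\mapsto(\Lambda y)|_I$ and $v\mapsto(Nv)|_I$ are isomorphisms from $W_0^{1,3/2}(I)$ onto $L^{3/2}(I)$, for scalar and for vector functions respectively.*

*Proof.* Up to a compact operator, $(Nv)|_I=(A_0H+B_0)v'$, where

$$
\det(tA_0+B_0)=t^2(ac-b^2)+\beta^2 .
$$

The zeros lie on $(-i,i)$ and stay there when $\beta$ is scaled to zero. By (H1) and (H2), the operator $A_0H+B_0$ has index $2$. Differentiation has index $-2$, so our map has index zero. It is injective by coercivity. The argument for $\Lambda$ is the same. □

The next lemma is the substitute for monotonicity. We fix $\varepsilon=1/120$.

LEMMA 3. *There is $\mu_1>0$, depending only on the body, with the following property. Let $0<r\le1$, and let $\lambda,\nu\in L^2(\mathbb T)$ and $\sigma\in H^{1/2}(\mathbb T)$ satisfy $0\le\lambda\le1/r$, $\nu\ge0$ and $|\sigma|\le\mu_1$. Put*

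$$
Lv=Nv+(\nu x+\sigma\lambda y,\ \lambda y).
$$

*Then there is a lower triangular matrix function $W$, with entries in $H^1(\mathbb T)$, such that*

$$
|W|\le Cr^{-\varepsilon},\qquad W_{11},W_{22}\ge C^{-1}r^{\varepsilon},\tag{3.3}
$$

$$
\langle Lv,Wv\rangle\ge C^{-1}r^\varepsilon\Big(\|v\|_X^2+\int_{\mathbb T}(\nu x^2+\lambda y^2)\Big)\quad\forall v\in X,\tag{3.4}
$$

$$
\|\lambda^{1/2}(\sigma W_{11}+W_{21})\|_2\le Cr^{-\varepsilon}\|\sigma\|_{H^{1/2}}.\tag{3.5}
$$

The proof is given in the Appendix. We apply the lemma to the smoothed contact force

$$
T_r(u)=1_\Gamma\,P_r(u_n)\,\big(-\mu\psi_r(u_t),\ 1\big).
$$

For $\mu\le\mu_1$, the derivative $N-T_r'(u)$ is an operator $L$ as above, with

$$
\lambda=-1_\Gamma P_r'(u_n),\qquad \nu=1_\Gamma\,\mu P_r(u_n)\psi_r'(u_t),\qquad\sigma=-\mu\psi_r(u_t).\tag{3.6}
$$

LEMMA 4. *Let Assumptions 1 and 2(i) hold, and let $\mu$ be below a bound depending only on the body. For each $r\in(0,1]$, the equation $Nu=f+T_r(u)$ has a unique solution $\bar u(r)$. It is continuously differentiable in $r$, and*

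$$
\|\bar u(r)\|_{W^{1,3/2}}\le C,\qquad \|r\,\partial_r\bar u(r)\|_X\le Cr^{1/10}.\tag{3.7}
$$

*There is a solution $(u^*,p^*,q^*)$ of $(P)$ with*

$$
\|\bar u(r)-u^*\|_X+\|T_r(\bar u(r))-(q^*,p^*)\|_{X'}\le Cr^{1/10}.\tag{3.8}
$$

*Proof.* The map $(u,r)\mapsto T_r(u)\in X'$ is of class $C^1$ and compact in $u$, and $\langle T_r(u),u\rangle\le0$. Hence $N-T_r$ is proper. Its derivatives are Fredholm of index zero, and they are injective by (3.4). A proper local diffeomorphism between Banach spaces is a global one [1, Chap. 3]. This gives the path $\bar u(r)$, with $\|\bar u(r)\|_X\le C$.

*Regularity.* Write $u=\bar u(r)$ and $(q,p)=T_r(u)$, so that $\|(q,p)\|_{X'}\le C$. The operator $\Lambda N^{-1}$ has order zero, and its $(2,2)$ entry is $a/d$ plus an operator of order $-1$. Since $|q|\le\mu p$,

$$
\Lambda u_n=\frac ad\,p+F,\qquad\|F\|_{3/2}\le C(1+\mu\|p\|_{3/2}).
$$

By Lemma 2 there is $y_0\in W_0^{1,3/2}(I)$ with $\Lambda y_0=F$ on $I$ and $\|\Lambda y_0\|_{3/2}\le C\|F\|_{3/2}$. The function $\tilde y=u_n-y_0$ equals $u_n$ on $\Gamma$, and $\Lambda\tilde y=0$ on $I$.

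As is usual for obstacle problems, we test with a power of the penalty. The function $P_r^{1/2}$ is Lipschitz and nonincreasing, so

$$
0\ge\int_{\mathbb T}P_r(\tilde y)^{1/2}\Lambda\tilde y=\int_\Gamma p^{1/2}\Big(\frac ad\,p+F-\Lambda y_0\Big).
$$

Thus $\|p\|_{3/2}\le C(1+\mu\|p\|_{3/2})$. For small $\mu$ we obtain $\|p\|_{3/2}\le C$, and with it the first bound in (3.7).

*The derivative.* Let $z=1_\Gamma(u_n)_-$. We have $\|z\|_\infty\le C$ and, by (2.1), $\|z\|_{3/2}\le Cr$. Hence $\|z\|_\kappa\le Cr^{3/(2\kappa)}$ for $\kappa\ge3/2$. Use this with $\kappa=2$ and with $3/(2\kappa)=3/4-\varepsilon$. Since $\lambda$ vanishes where $z=0$, we obtain

$$
\|\lambda^{1/2}u_n\|_2\le Cr^{1/4},\qquad \|\lambda^{1/2}u_nx\|_2\le Cr^{1/4-\varepsilon}\|x\|_{H^{1/2}}\quad\forall x\in H^{1/2}.
$$

Moreover, by (2.1),

$$
\|\nu^{1/2}u_t\|_2\le Cr^{1/8},\qquad\|\sigma\|_{H^{1/2}}^2\le C\|\sigma\|_\infty\|\sigma\|_{W^{1,3/2}}\le Cr^{-1/4}.
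$$

The function $v=(x,y)=r\,\partial_r\bar u$ solves $Lv=(\tfrac14\nu u_t+\sigma\lambda u_n,\ \lambda u_n)$. Therefore

$$
\langle Lv,Wv\rangle=\int_\Gamma\Big(\tfrac14\nu u_tW_{11}x+\lambda u_n(\sigma W_{11}+W_{21})x+\lambda u_nW_{22}y\Big).
$$

By (3.3), (3.5) and the four bounds above, the right-hand side is at most

$$
Cr^{1/8-2\varepsilon}\Big(\|v\|_X^2+\int_{\mathbb T}(\nu x^2+\lambda y^2)\Big)^{1/2}.
$$

Now (3.4) gives $\|v\|_X\le Cr^{1/8-3\varepsilon}=Cr^{1/10}$.

*The limit.* Integration in $r$ gives a limit $u^*$ satisfying (3.8), with $(q^*,p^*)=Nu^*-f$. By (3.7), the convergence $\bar u(r)\to u^*$ is uniform, and $T_r(\bar u(r))\rightharpoonup(q^*,p^*)$ in $L^{3/2}$. Hence $u_n^*\ge0$, $p^*\ge0$ and $|q^*|\le\mu p^*$ on $\Gamma$, and $p^*=0$ where $u^*_n>0$. On $\{u_t^*\ne0\}$, the functions $\psi_r(\bar u_t(r))$ converge locally uniformly to $\operatorname{sgn}u_t^*$. So $q^*=-\mu p^*\operatorname{sgn}u_t^*$ there. □

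THEOREM 1. *There are $\mu_0>0$ and $C$, depending only on the body, such that under Assumptions 1 and 2 and for $0\le\mu\le\mu_0$ the PAP-method satisfies*

$$
\|u^k-u^*\|_{H^1(\Omega)}+\|1_\Gamma P_{r_k}(u_n^k)-p^*\|_{H^{-1/2}}\le Ck^{-1/180}\qquad(k\ge2).
$$

*Here $(u^*,p^*,q^*)$ is the solution of $(P)$ from Lemma 4.*

*Proof.* We show that the iterates reach the path $\bar u(r)$ and then follow it. Write $\|v\|_M^2=\int Mv\cdot v$.

*Step 1: an a priori bound.* Testing (3.2) with $u^{k+1}$ gives

$$
\|u^{k+1}\|_{M_k}^2-\|u^k\|_{M_k}^2+C^{-1}\|u^{k+1}\|_X^2\le C .
$$

So either $\|u^{k+1}\|_{M_k}\le\|u^k\|_{M_k}$ or $\|u^{k+1}\|_X\le C$. Since $M_k/\chi_k$ is nonincreasing in $k$, induction yields

$$
\|u^k\|_{M_k}+\|u^{k+1}\|_X\le Cr_k^{-7/2},\qquad\|u_n^k\|_{L^2(\Gamma)}\le Cr_k^{-2}.\tag{3.9}
$$

*Step 2: a block of iterations.* Fix $k$ and put

$$
r=r_k,\qquad M=M_k,\qquad\bar u=\bar u(r),\qquad m=\lceil r^{-8}\rceil,\qquad v^j=u^j-\bar u .
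$$

In Steps 2–4 we require, finitely many times, that $r$ be smaller than a constant depending only on the body. Let $k_1$ be such that all these requirements hold for $k\ge k_1$.

Since $k=r^{-18}$, we have $|r_j/r-1|\le Cr^{10}$ for $k\le j\le k+m$. For $k\le j<k+m$, write $v=(x,y)=v^{j+1}$ and $\Delta=v^{j+1}-v^j$. Then

$$
Nv+M\Delta=T_r(\bar u+v)-T_r(\bar u)+F^j,\qquad\|F^j\|_2\le C\big(r^{1/2}\|\Delta\|_M+r^7\big).\tag{3.10}
$$

The error $F^j$ arises from three replacements in (3.2):

- Replacing $r_j$ by $r$ in $P$ and $\psi$ costs at most $Cr^9(|u_n^j|+|u_n^{j+1}|)$ on $\Gamma$. By (3.9), this has $L^2$-norm at most $Cr^7$.
- Replacing $u_n^j$ by $u_n^{j+1}$ costs at most $r^{-1}\|\Delta_n\|_{L^2(\Gamma)}\le r^{1/2}\|\Delta\|_M$.
- Replacing $M_j$ by $M$ costs at most $Cr^{13/2}\|\Delta\|_M$.

The monotonicity of $\psi_r$ and $-P_r$ gives

$$
\langle T_r(\bar u+v)-T_r(\bar u),v\rangle\le\mu r^{-1}\int_\Gamma|xy| .
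$$

Testing (3.10) with $v$ and using Young's inequality, we find

$$
\|v\|_M^2-\|v^j\|_M^2+C^{-1}\|v\|_X^2\le2\mu r^{-1}\int_\Gamma|xy|+Cr^{14}.\tag{3.11}
$$

Since $2\int_\Gamma|xy|\le r^5\|v\|_M^2$, it follows that

$$
\|v^{j+1}\|_X\le C(\|v^j\|_M+r^7).\tag{3.12}
$$

*Step 3: contraction near the path.* Let $L=N-T_r'(\bar u)$, and let $W$ be given by Lemma 3. Define

$$
B=\begin{pmatrix}\chi_kW_{11}&\chi_k'W_{21}\\ \chi_k'W_{21}&\chi_k'W_{22}\end{pmatrix},\qquad E(v)=\int_\Gamma Bv\cdot v .
$$

From (3.3) and $\chi_k'/\chi_k=r^4$ we get

$$
C^{-1}r^{\varepsilon}\|v\|_M^2\le E(v)\le Cr^{-\varepsilon}\|v\|_M^2\le Cr^{-7-\varepsilon}\|v\|_X^2 .\tag{3.13}
$$

Because $W$ is lower triangular,

$$
\int M\Delta\cdot Wv=\tfrac12\big(E(v)-E(v^j)+E(\Delta)\big)-\chi_k'\int_\Gamma W_{21}\Delta_t\,y .
$$

Here $\chi_k'\|\Delta_t\|_{L^2(\Gamma)}\le r^{1/2}\|\Delta\|_M$. Furthermore, (2.1) and $\|\bar u\|_\infty\le C$ imply

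$$
|T_r(\bar u+v)-T_r(\bar u)-T_r'(\bar u)v|\le Cr^{-2}|v|^2 .
$$

Testing (3.10) with $Wv$ and using (3.4), we therefore obtain

$$
E(v)-E(v^j)+C^{-1}r^\varepsilon\big(\|\Delta\|_M^2+\|v\|_X^2\big)\le Cr^{-\varepsilon}\big(r^{-2}\|v\|_X^2+r^{1/2}\|\Delta\|_M+r^7\big)\|v\|_X .
$$

Suppose that $\|v^j\|_M\le r^{9/4}$. Then $\|v\|_X\le Cr^{9/4}$ by (3.12), and the first two terms on the right can be absorbed on the left. With (3.13), this gives

$$
(1+C^{-1}r^{7+2\varepsilon})E(v^{j+1})\le E(v^j)+Cr^{14-3\varepsilon}.\tag{3.14}
$$

If (3.14) holds at all steps from $k$ to $j-1$, then

$$
\|v^j\|_M\le Cr^{-\varepsilon}\exp\big(-(j-k)r^{7+2\varepsilon}/C\big)\|v^k\|_M+Cr^3.\tag{3.15}
$$

*Step 4: induction over blocks.* Call an index $k\ge k_1$ *good* if $\|u^k-\bar u(r_k)\|_{M_k}\le r_k^{5/2}$.

Let $k$ be good. Induction on $j$ with (3.15) shows that $\|v^j\|_M\le r^{9/4}$ throughout the block. Since $mr^{7+2\varepsilon}\ge r^{-1/2}$, we also get $\|v^{k+m}\|_M\le Cr^3$. By (3.7),

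$$
\|\bar u(r_{k+m})-\bar u\|_M\le Cr^{13/2}.
$$

Hence $k+m$ is good.

To start the induction, choose $\mu_0\le r_{k_1}^2$ within the range of Lemmas 3 and 4. In the block with $k=k_1$, the integral in (3.11) can then be absorbed by $\|v\|_X^2$. So (3.14) holds with $E=\|\cdot\|_M^2$, without any smallness of $v^j$. By (3.15) and (3.9), we again have $\|v^{k+m}\|_M\le Cr^3$, and the end of this block is good.

In every later block, (3.12) gives $\|u^j-\bar u\|_X\le Cr^{9/4}$ for $k<j\le k+m$. Consequently,

$$
\|P_{r_j}(u^j_n)-P_r(\bar u_n)\|_{L^2(\Gamma)}\le Cr .
$$

The assertion now follows from (3.8), since $r_j^{1/10}=j^{-1/180}$. The finitely many earlier indices are covered by (3.9). □

REMARK 1. The exponents have not been optimized, and the rate is too slow to guide a practical choice of parameters. The point is that neither $\mu_0$ nor the rate depends on the structure of the contact and stick zones. The theorem does not cover a finite element discretization, or the proximal term in $L^2(\Omega)$ used in [12].

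## 4. On the method of successive approximations

We now consider the iteration without smoothing. Given $u^k$ and $g^k\ge0$, let $u^{k+1}$ minimize

$$
\tfrac12\langle\mathcal Au,u\rangle-\langle l,u\rangle+\int_\Gamma g^k|u_t|+\tfrac12\mathcal R_k(u-u^k)\quad\text{subject to }u_n\ge0\text{ on }\Gamma.\tag{4.1}
$$

Here $\mathcal R_k$ is a nonnegative quadratic form. Let $p^{k+1}$ be the multiplier of the constraint, and put

$$
g^{k+1}=(1-\omega)g^k+\omega\mu p^{k+1}.\tag{4.2}
$$

The classical method is the case $\mathcal R_k=0$, $\omega=1$.

### 4.1. A MODEL ON THE LINE

The instability comes from a short stick zone between two zones that slip in opposite directions. For $0<\delta<1$ let $S_\delta=\{\delta<|s|<1\}$. For complex $t$ with $|t|\le1/2$ define, on complex-valued functions,

$$
K_{t,\delta}:W_0^{1,3/2}(S_\delta)\to L^{3/2}(S_\delta),\qquad K_{t,\delta}x=Hx'-t\,(\operatorname{sgn}s)\,x' .
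$$

LEMMA 5. *The operator $K_{t,\delta}$ is Fredholm of index zero, and it is invertible for real $t$. For small $\delta$ there is a value $t_\delta$ at which it is not invertible, and $t_\delta\to0$ as $\delta\to0$.*

*Proof.* The interaction of the two intervals is compact, so the index is zero by (H1). The operator commutes with $s\to-s$, and even and odd elements of its kernel can be treated separately.

Put $\varphi(\eta)=x'(\sqrt\eta)$ if $x$ is even, and $\varphi(\eta)=x'(\sqrt\eta)/\sqrt\eta$ if $x$ is odd. In both cases, $K_{t,\delta}x=0$ becomes $H\varphi=t\varphi$ on $(\delta^2,1)$. By (H1), $\varphi$ is a multiple of

$$
\varphi_\gamma(\eta)=(\eta-\delta^2)^{-1/2+\gamma}(1-\eta)^{-1/2-\gamma},\qquad t=-\tan\pi\gamma .
$$

The only remaining condition is $\int_\delta^1x'=0$. For real $t$ we have $\varphi_\gamma>0$, so the kernel is trivial.

For even $x$ the condition reads $\int\varphi_\gamma\eta^{-1/2}d\eta=0$. Put $\delta=e^{-\ell}$ and $\gamma=i\vartheta/\ell$ with $\vartheta$ real, and substitute $(\eta-\delta^2)/(1-\eta)=\delta e^{\ell w}$. The condition becomes

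$$
\int_{\mathbb R}\cos(\vartheta w)\Big(1+\frac{\cosh\ell w}{\cosh\ell}\Big)^{-1/2}dw=0 .
$$

As $\ell\to\infty$, the integral tends to $2\vartheta^{-1}\sin\vartheta$ by dominated convergence. For large $\ell$ it therefore vanishes at some $\vartheta\in(\pi/2,3\pi/2)$. Take $t_\delta=-i\tanh(\pi\vartheta/\ell)$. □

### 4.2. DIVERGENCE

THEOREM 2. *Let Assumption 1(i)–(iii) hold, and let the material be isotropic at an interior point of $\Gamma$. There is $\mu_2>0$ such that the following holds for all $\mu\in(0,\mu_2]$ and $\omega\in(0,1]$.*

(i) *Let $\mathcal R_k(w)=\int_\Gamma(\chi w_t^2+\chi'w_n^2)$ with fixed $\chi,\chi'\ge0$. Then there are a load satisfying Assumption 1(iv), a solution $(u^*,p^*,q^*)$ of $(P)$, and starting data $(u^1,g^1)$ arbitrarily close to $(u^*,\mu p^*)$ in $V\times L^{3/2}(\Gamma)$, for which neither $u^k$ nor $p^k$ converges weakly.*

(ii) *Take the load and the starting data from* (i) *with $\chi=\chi'=0$, and let $\mathcal R_k(w)=\chi_k\langle\mathcal Aw,w\rangle$. Then $p^k$ fails to converge weakly for every sequence $\chi_k\ge0$.*

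*Proof.* We first find a neutral mode of the linearized iteration. We then choose a load for which this mode gives an exact orbit.

*Step 1: the linearized iteration.* Let $s=0$ be the isotropic point, and let $S=\rho S_\delta\subset\Gamma$ with $\rho$ small. For $x\in W_0^{1,3/2}(S)$, Lemma 2 gives $v_1\in W_0^{1,3/2}(I)^2$ such that $v=(x,0)+v_1$ satisfies $Nv=0$ on $I$. The kernel of $N$ is smooth off the diagonal, so $\|Nv_1\|_{3/2}\le C\|x\|_{3/2}$.

For complex $\zeta$ with $|\zeta|\le1$, put

$$
\hat q=(Nv)_1+\chi(1-\zeta)x,\qquad\hat p=(Nv)_2,\qquad\hat g=\frac{\omega\mu\,\hat p}{1-(1-\omega)\zeta},
$$

$$
\mathcal B_\delta(\zeta)x=\big(\hat q+\zeta(\operatorname{sgn}s)\hat g\big)\big|_S .
$$

Rescale $S$ to $S_\delta$. By (3.1) and $b(0)=0$, as $\rho\to0$,

$$
\frac{\rho}{a(0)}\,\mathcal B_\delta(\zeta)=K_{t(\zeta),\delta}+O(\rho),\qquad t(\zeta)=\frac{\mu\beta(0)}{a(0)}\,\frac{\omega\zeta}{1-(1-\omega)\zeta}.\tag{4.3}
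$$

This holds in operator norm, uniformly in $\zeta$ and $\delta$.

Identify the two intervals of $S_\delta$ affinely with fixed intervals. Then both operator families are holomorphic in $\zeta$ and norm continuous in $\delta$. Indeed, $H$ on a single interval is invariant under this identification, and the interaction of the two intervals has a smooth kernel. The terms of order zero are compact on $W_0^{1,3/2}$.

*Step 2: a neutral mode.* We have $|t(\zeta)|\le\mu|\beta(0)|/a(0)$. Choose $\mu_2$ so small that $|t(\zeta)|\le1/2$ and $K_{t(\zeta),1/2}$ is invertible for all $|\zeta|\le1$.

The image of the open unit disc under $t(\cdot)$ is a neighbourhood of $0$. By Lemma 5, there is $\delta_0<1/2$ such that $K_{t(\zeta),\delta_0}$ is singular at some point of that disc. This point is isolated, since the operator is invertible at $\zeta=0$.

We use the operator Rouché theorem [9]. If a holomorphic Fredholm-valued function is invertible on a circle, then the number of its singular points inside the circle, counted with multiplicity, is unchanged by uniformly small holomorphic perturbations. By this theorem, (4.3) and Lemma 5, we can fix $\rho$ so small that, for $|\zeta|\le1$ and $\delta_0\le\delta\le1/2$:

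- $\mathcal B_\delta(\zeta)$ is Fredholm of index zero;
- it is invertible if $\delta=1/2$ or $\zeta=\pm1$;
- $\mathcal B_{\delta_0}$ has a singular point in the open unit disc.

If no $\mathcal B_\delta$ were singular on the unit circle, the number of singular points in the disc would be independent of $\delta$. This contradicts the last two properties. Hence there are $\delta$, a non-real $\zeta$ with $|\zeta|=1$, and $x\ne0$ such that $\mathcal B_\delta(\zeta)x=0$.

Moreover, $\hat p\ne0$. Otherwise $\hat q=0$ on $S$, and pairing with $\bar x$ would contradict the coercivity of $N$, because $\operatorname{Re}(1-\zeta)\ge0$.

*Step 3: the load and the orbit.* Define

$$
u^*=\big((\operatorname{sgn}s)|x|,\,0\big),\qquad p^*=|\hat p|+\frac{|\hat q|+|\hat g|}{\mu},\qquad q^*=-1_S(\operatorname{sgn}s)\,\mu p^* .
$$

The forces $p^*,q^*$ belong to $L^{3/2}$ and are supported in $\Gamma$. Therefore $u^\circ=u^*-N^{-1}(q^*,p^*)$ belongs to $W^{1,3/2}$. Choose a load with $\mathcal A^{-1}l=u^\circ$ on $\Gamma$. Then $(u^*,p^*,q^*)$ solves $(P)$.

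For $0<\alpha\le1$ put

$$
(u^k,p^k,q^k,g^k)=(u^*,p^*,q^*,\mu p^*)+\alpha\operatorname{Re}\big(\zeta^{-k}(v,\hat p,\hat q,\hat g)\big).
$$

The definitions of $\hat p,\hat q,\hat g$ give (4.2) and

$$
Nu^{k+1}+1_\Gamma\operatorname{diag}(\chi,\chi')(u^{k+1}-u^k)=f+(q^{k+1},p^{k+1}).
$$

The contact conditions of (4.1) hold as well:

- On $\Gamma$ we have $u_n^k=0$, $p^k\ge0$ and $g^k\ge0$.
- On $S$ we have $(\operatorname{sgn}s)u_t^k\ge0$, and $q^{k+1}=-(\operatorname{sgn}s)g^k$ because $\mathcal B_\delta(\zeta)x=0$.
- On $\Gamma\setminus S$ we have $u_t^k=0$ and $|q^{k+1}|\le|\hat q|\le g^k$.

Thus the sequence is an orbit of (4.1), (4.2). Since $\zeta$ is non-real and $|\zeta|=1$, the sequence $\operatorname{Re}(\zeta^{-k}w)$ has no limit for any complex $w\ne0$. As $v\ne0$ and $\hat p\ne0$, and $\alpha$ can be arbitrarily small, assertion (i) follows.

For (ii), take this orbit with $\chi=\chi'=0$ and define

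$$
\tilde u^1=u^1,\qquad\tilde u^{k+1}=\frac{u^{k+1}+\chi_k\tilde u^k}{1+\chi_k}.
$$

Then $\mathcal A\tilde u^{k+1}+\chi_k\mathcal A(\tilde u^{k+1}-\tilde u^k)=\mathcal Au^{k+1}$. Convex combinations preserve the conditions on the displacement listed above. So $\tilde u^k$ is the orbit of the regularized method, and its pressures are the same $p^k$. □

REMARK 2. The load in Theorem 2 depends on $\mu$, $\omega$ and $\chi$, and we do not claim that it is smooth. It belongs to the class covered by Theorem 1, so for $\mu\le\mu_0$ the PAP-method converges for the same load after scaling. In (ii), only the divergence of the pressures is asserted.

## Appendix

*Proof of Lemma 3.* Extend $a,b,c,\beta$ harmonically to $D$. The conditions $a>0$, $d=ac-b^2-\beta^2>0$ and $\beta<0$ define a convex set, so they hold on $\overline D$. Write $\nabla^\perp=(\partial_2,-\partial_1)$ and orient $\mathbb T$ counterclockwise. On $\mathbb T$ put

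$$
\tilde\lambda=\frac{(a-b\sigma)\lambda}{d},\qquad\tau=\frac{\beta\sigma}{a-b\sigma}.
$$

For small $\mu_1$ we have $C^{-1}\lambda\le\tilde\lambda\le C\lambda$ and $\|\tau\|_{H^{1/2}}\le C\|\sigma\|_{H^{1/2}}$. Also $|\tau|\le\tan\theta_0$, where $\theta_0=C\mu_1\le\varepsilon$.

*Step 1: the angle.* We claim that there is $\theta\in H^1(D)$ with $|\theta|\le\theta_0$ such that $Y=\nabla\theta+\tan\theta\,\nabla^\perp\theta$ satisfies

$$
\int_DY\cdot\nabla\varphi+\int_{\mathbb T}\tilde\lambda(\tan\theta-\tau)\varphi=0\qquad\forall\varphi\in H^1(D).\tag{A.1}
$$

If $\lambda=0$, take $\theta=0$. Otherwise, replace the tangent by the constants $\pm1$ outside $[-\pi/4,\pi/4]$. The left-hand side of (A.1) then defines a bounded, sequentially weakly continuous operator on $H^1(D)$.

For $\varphi=\theta$, its value is at least $\int_D|\nabla\theta|^2+\int_{\mathbb T}\tilde\lambda(|\theta|/2-1)$. This is positive on a large sphere. Brouwer's theorem and the Galerkin method therefore give a solution.

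Now test with $\varphi=(\theta-\theta_0)_+$. The term with $\nabla^\perp\theta$ vanishes, and the other two terms are nonnegative. So $\varphi$ is constant, and the boundary term forces it to be zero. In the same way $\theta\ge-\theta_0$, which proves the claim.

*Step 2: the holomorphic multiplier.* The field $\tan\theta\,\nabla^\perp\theta$ is divergence free, so $\theta$ is harmonic. Let $\Psi=h+i\tilde h$ be the zero-free holomorphic function with argument $\theta$ and $|\Psi(0)|=1$. Then

$$
h>0,\qquad|\tilde h|\le h\tan\theta_0,\qquad\nabla\tilde h=hY,\qquad\nabla h=\nabla^\perp\tilde h .
$$

In particular $Y=-\nabla^\perp\log h$. So (A.1) says that $(\log h)'=\tilde\lambda(\tan\theta-\tau)$ on $\mathbb T$, and $\log h$ is Lipschitz there with constant $C/r$. It follows that $\Psi^{\pm1}$ are bounded, that $h,\tilde h\in H^1(\mathbb T)$, and that

$$
\Lambda\tilde h=-h'=\tilde\lambda(\tau h-\tilde h).\tag{A.2}
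$$

We use Zygmund's argument for conjugate functions. Since $\operatorname{Re}\Psi^{\pm1/\theta_0}\ge|\Psi|^{\pm1/\theta_0}\cos1$, the mean value property gives

$$
\int_{\mathbb T}|\Psi|^{\pm1/\theta_0}\le C.\tag{A.3}
$$

By the Lipschitz bound, each of $h$ and $1/h$ is comparable to its maximum on an arc of length $r/C$. Hence (A.3) and the maximum principle give

$$
C^{-1}r^\varepsilon\le h\le Cr^{-\varepsilon}\quad\text{on }\overline D.\tag{A.4}
$$

Also $\|\log\Psi\|_2\le C\theta_0$. Together with (A.3), this shows that, as $\theta_0\to0$,

$$
\Psi^{\pm1}\to1\quad\text{in }L^\kappa(\mathbb T)\text{ and }L^\kappa(D)\text{ for every }\kappa<\infty,\tag{A.5}
$$

uniformly in $r$, $\lambda$ and $\sigma$.

Two further estimates follow from (A.1). Note that $Y\cdot\nabla h=0$ and $Y\cdot\nabla\theta=|\nabla\theta|^2=|Y|^2\cos^2\theta$. Testing with $\theta-\arctan\tau$, where $\tau$ is extended harmonically, gives

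$$
\int_{\mathbb T}\tilde\lambda(\tan\theta-\tau)^2\le C\|\tau\|_{H^{1/2}}^2 .\tag{A.6}
$$

Testing with $\theta hy^2$, where $y\in C^1(\overline D)$, gives

$$
\cos^2\theta_0\int_Dhy^2|Y|^2\le2\theta_0\int_Dh|y||Y||\nabla y|+2\theta_0\tan\theta_0\int_{\mathbb T}\tilde\lambda hy^2 .
$$

By Young's inequality, we obtain the Hardy-type estimate

$$
\int_D\frac{y^2|\nabla\tilde h|^2}{h}\le C\theta_0^2\Big(\int_Dh|\nabla y|^2+\int_{\mathbb T}\lambda hy^2\Big).\tag{A.7}
$$

*Step 3: the matrix and the cancellation.* Define

$$
W=\begin{pmatrix}h+b\tilde h/\beta&0\\-a\tilde h/\beta&h\end{pmatrix}.
$$

For small $\mu_1$ we have $W_{11}\ge h/2$, so (3.3) follows from (A.4). On $\mathbb T$, the definitions and (A.2) give

$$
\sigma W_{11}+W_{21}=\frac{a-b\sigma}{\beta}\,h\,(\tau-\tan\theta),\qquad\lambda(\sigma W_{11}+W_{21})=\frac d\beta\,\Lambda\tilde h .\tag{A.8}
$$

The first identity, (A.4) and (A.6) prove (3.5).

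By density, it suffices to prove (3.4) for smooth $v=(x,y)$. We extend $v$ harmonically to $D$. For $w\in H^1(D)^2$ put

$$
e(v,w)=\nabla x\cdot(a\nabla w_1+b\nabla w_2+\beta\nabla^\perp w_2)+\nabla y\cdot(b\nabla w_1+c\nabla w_2-\beta\nabla^\perp w_1).
$$

Since $a,d>0$, we have $e(v,v)\ge C^{-1}|\nabla v|^2$. Green's formula and (3.1) give

$$
\langle Nv,w\rangle=\int_De(v,w)+J(v,w),\qquad J(v,w)=\int_{\mathbb T}Rv\cdot w+\int_D(R_1\nabla v)\cdot w,\tag{A.9}
$$

where $R_1$ is a smooth coefficient formed from the gradients of $a,b,c,\beta$.

Take $w=Wv$, and collect the terms of $e(v,w)$ in which $x$ itself multiplies a derivative of $h$ or $\tilde h$. By the Cauchy–Riemann equations, the factor of $x\nabla x$ is

$$
a\nabla h-a\nabla^\perp\tilde h=0,
$$

and the factor of $x\nabla y$ is

$$
b\nabla h+\frac{b^2-ac}{\beta}\nabla\tilde h-\beta\nabla^\perp h-b\nabla^\perp\tilde h=-\frac d\beta\nabla\tilde h .
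$$

Consequently,

$$
e(v,Wv)=h\,e(v,v)-\nabla\Big(\frac d\beta xy\Big)\cdot\nabla\tilde h+O\Big(\big(|\tilde h||\nabla v|+|y||\nabla\tilde h|\big)\big(|v|+|\nabla v|\big)\Big).
$$

The integral of the middle term is $-\int_{\mathbb T}(d/\beta)xy\,\Lambda\tilde h$. By (A.8), it cancels the term $\int_{\mathbb T}\lambda(\sigma W_{11}+W_{21})xy$ in $\langle Lv,Wv\rangle$.

The remainder is controlled by $|\tilde h|\le C\theta_0h$ and (A.7). With $Q(v)=\int_Dh(|v|^2+|\nabla v|^2)$, we arrive at

$$
\begin{aligned}
\langle Lv,Wv\rangle\ge{}&\int_Dh\,e(v,v)+J(v,Wv)+\int_{\mathbb T}(\nu W_{11}x^2+\lambda hy^2)\\
&-C\theta_0\Big(Q(v)+\int_{\mathbb T}\lambda hy^2\Big).
\end{aligned}\tag{A.10}
$$

*Step 4: the terms of lower order.* We claim that, for all sufficiently small $\theta_0$,

$$
\int_Dh\,e(v,v)+J(v,Wv)\ge C^{-1}Q(v).\tag{A.11}
$$

If not, there are multipliers $\Psi_j$ with $\theta_{0,j}\to0$ and harmonic $v_j$ with $Q_j(v_j)=1$, for which the left-hand side has nonpositive upper limit.

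By (A.5), the functions $1/h_j$ are bounded in $L^5(D)$. Hölder's inequality then bounds $v_j$ in $W^{1,5/3}(D)$. A subsequence converges to a harmonic $v$ weakly in this space, and strongly in $L^4(D)$ and $L^4(\mathbb T)$. The gradients converge locally uniformly.

By (A.5), $W_jv_j\to v$ in $L^3(D)$ and in $L^3(\mathbb T)$. Hence $J(v_j,W_jv_j)\to J(v,v)$, and Fatou's lemma gives

$$
\int_De(v,v)+J(v,v)\le0 .
$$

Thus $v\in H^1(D)^2$, and $\langle Nv,v\rangle\le0$ by (A.9). So $v=0$. It follows that $\int_Dh_je(v_j,v_j)\to0$ and $\int_Dh_j|v_j|^2\to0$, which contradicts $Q_j(v_j)=1$. This proves (A.11).

For small $\mu_1$, the last term of (A.10) is absorbed by (A.11) and by $\int_{\mathbb T}\lambda hy^2$. Estimate (3.4) then follows from (A.4). □

## References

1. Ambrosetti, A. and Prodi, G. (1993), *A Primer of Nonlinear Analysis*. Cambridge University Press.
2. Ballard, P. and Iurlano, F. (2021), Homogenization of friction in a 2D linearly elastic contact problem. arXiv:2110.12762.
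3. Ballard, P. and Iurlano, F. (2023), Existence results for the time-incremental elastic contact problem with Coulomb friction in 2D. arXiv:2303.16298.
4. Burdzy, K., Chen, Z.-Q., Marshall, D. and Ramanan, K. (2017), Obliquely reflected Brownian motion in nonsmooth planar domains. *Ann. Probab.* 45: 2971–3037.
5. Cohen, G. (1980), Auxiliary problem principle and decomposition of optimization problems. *JOTA* 32: 277–305.
6. Duvaut, G. and Lions, J.-L. (1972), *Les Inéquations en Mécanique et en Physique*. Dunod, Paris.
7. Eck, C. and Jarušek, J. (1998), Existence results for the static contact problem with Coulomb friction. *Math. Models Methods Appl. Sci.* 8: 445–468.
8. Gohberg, I. and Krupnik, N. (1971), Singular integral operators with piecewise continuous coefficients and their symbols. *Math. USSR-Izv.* 5: 955–979.
9. Gohberg, I. and Sigal, E. (1971), An operator generalization of the logarithmic residue theorem and the theorem of Rouché. *Math. USSR-Sb.* 13: 603–625.
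10. Haslinger, J. (1983), Approximation of the Signorini problem with friction, obeying the Coulomb law. *Math. Methods Appl. Sci.* 5: 422–437.
11. Hörmander, L. (1985), *The Analysis of Linear Partial Differential Operators III*. Springer, Berlin.
12. Kaplan, A. and Tichatschke, R. (2000), Auxiliary problem principle and proximal point methods. *J. Global Optim.* 17: 201–224.
13. Laborde, P. and Renard, Y. (2008), Fixed point strategies for elastostatic frictional contact problems. *Math. Methods Appl. Sci.* 31: 415–441.
14. Nečas, J., Jarušek, J. and Haslinger, J. (1980), On the solution of the variational inequality to the Signorini problem with small friction. *Boll. Un. Mat. Ital. B* (5) 17: 796–811.
15. Panagiotopoulos, P.D. (1975), A nonlinear programming approach to the unilateral contact- and friction-boundary value problem in the theory of elasticity. *Ing. Archiv* 44: 421–432.
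16. Widom, H. (1960), Singular integral equations in $L_p$. *Trans. Amer. Math. Soc.* 97: 131–160.
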